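\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\large\bf Exponential Gap between Convex and Nonconvex Losses for\\ Support Vector Machines with Schoenberg Kernels in High Dimension}
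\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
For each $k$ we construct one distribution on the unit sphere of $\mathbb{R}^{2^k+3}$ with a linear Bayes boundary and label noise at most $3/8$. Let the sample size $N$ lie between an absolute constant and $2^{k/5}$. With high probability, every support vector machine with a convex margin-based loss has excess risk at least of order $1/k$, provided that the loss rewards some positive margin and the kernel is a power series in the inner product with nonnegative coefficients. The bound holds for all such losses and kernels and all regularization parameters simultaneously, so it survives any tuning. For $k$ of order $\log N$ it is sharp. On the same data, the splitting method with a smoothed ramp loss and a Gaussian kernel, started from the hinge loss solution, reaches excess risk $O((\log N/N)^{1/6})$ in $O(N^{2/3})$ iterations.

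\section{Introduction}\label{sec:1}

A support vector machine (SVM) minimizes a regularized empirical risk over a reproducing kernel Hilbert space (RKHS). Mo and Ye \cite{MoYe} treat this problem for lower semi-continuous (L.S.C.) losses by a splitting method based on the alternating direction method of multipliers (ADMM), and they give conditions for its convergence to a stationary point. They are motivated by experiments in which nonconvex losses classify somewhat better than the hinge loss. This leaves open whether the advantage is real. With a universal kernel the hinge loss is already consistent \cite{SC}. One may therefore suspect that another convex loss, kernel width or regularization parameter would always do about as well as a nonconvex loss.

For linear classifiers the limits of convex losses under label noise are well documented (see \cite{ABHU,DGT,LS}). Those results do not apply to a universal kernel. The closest result for kernels is due to Daniely, Linial and Shalev-Shwartz \cite{DLS}. They show that kernel methods with a convex loss need $\exp(\gamma^{-\Omega(1)})$ samples to compete, up to a constant factor, with the best halfspace of margin $\gamma$. Their kernels need not be rotation invariant, which is more general than our setting. On the other hand, their distribution is chosen after the kernel and the loss, part of it carries purely random labels, and the learner is required to nearly minimize the population surrogate risk. Their theorem thus leaves out machines whose kernel or loss is tuned to the data, as well as machines that interpolate.

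In this paper we prove that no tuning within the usual class of kernels can replace nonconvexity. We work with Schoenberg kernels, that is, power series in the inner product with nonnegative coefficients. They include the Gaussian kernels of all widths. For every small $\varepsilon>0$ we give one distribution with a linear Bayes boundary and bounded label noise on which the following statements hold with high probability.
\begin{itemize}
\item If the sample size is between an absolute constant and $\exp(c/\varepsilon)$, then every SVM with a Schoenberg kernel and a convex margin-based loss that rewards some positive margin has excess risk larger than $\varepsilon$. The loss, the kernel and the regularization parameter may be chosen with full knowledge of the sample and of the distribution. The order $1/\varepsilon$ of the exponent is sharp for our family of distributions.
\item The splitting method with a smoothed ramp loss and a fixed Gaussian kernel, started from the hinge loss SVM, reaches excess risk $\varepsilon$ with $O(\varepsilon^{-6}\log(1/\varepsilon))$ samples and polynomially many iterations.
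\end{itemize}
The dimension of the example exceeds the sample size, so this is a comparison of dimension-free sample complexities. Each input has at most four nonzero coordinates.

The example has three ingredients. First, an irrelevant categorical feature makes the solution nearly a trigonometric polynomial of degree $O(\log N)$ on a circle. That orthogonal directions restrict a kernel to logarithmic degree is an idea of \cite{DLS}, and the ridge term which they create is familiar from \cite{EK}. Second, a cluster of positive points forces very narrow kernels to predict a single label. Third, the densities of the labels increase along the circle and drop back exactly at the Bayes boundary. Rotation invariance of the kernel gives an identity for the solution, in the spirit of the Kazdan--Warner identity \cite{KW}. The main step is to show that, for every convex loss at once, this identity prevents the solution from changing sign at the right places.

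Section \ref{sec:2} fixes the notation and defines the distributions. Section \ref{sec:3} reduces the SVM to a problem on a circle. Section \ref{sec:4} proves the lower bound and its sharpness, and Section \ref{sec:5} analyzes the splitting method. Section \ref{sec:6} lists the methods that are covered and those that are not.

\section{Notations and Preliminaries}\label{sec:2}

Let $X$ be the unit sphere of $\mathbb{R}^d$ and $Y=\{+1,-1\}$. The training data $D=\{(\bx_i,y_i):i=1,\dots,N\}$ are drawn independently from a distribution $P$ on $X\times Y$ with Bayes risk $\mathcal{R}^*$. We put $\sgn t=+1$ for $t\ge0$ and $\sgn t=-1$ otherwise. The excess risk of a function $f$ is
$$
\cE(f)=P(\sgn f(\bx)\ne y)-\mathcal{R}^*.
$$
The letter $C$ denotes positive absolute constants, and $|E|$ is the Lebesgue measure of a set $E\subseteq[0,2\pi)$.

Given a kernel $K$ with RKHS $\cH$, a loss $\ell$ and $\lambda>0$, we consider
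\begin{equation}\label{2.1}
\inf_{f\in\cH}\ \frac1N\sum_{i=1}^N\ell(y_if(\bx_i))+\lambda\|f\|_{\cH}^2 .
\end{equation}
A minimizer is denoted by $f_D$, and the kernel matrix by $A=(K(\bx_i,\bx_j))_{i,j}$. In the version with an offset, an unpenalized constant is added to $f$, and $f_D$ includes this constant.

\begin{assum}[Loss Function and Kernel]\label{ass}
\

(i) $\ell:\mathbb{R}\to(-\infty,+\infty]$ is convex and L.S.C., and $\ell(t_0)<\ell(0)$ for some $t_0>0$.

(ii) $K(\bx,\bx')=\sum_{j\ge0}b_j\langle\bx,\bx'\rangle^j$, where $b_j\ge0$ and $\sum_jb_j<\infty$.
\end{assum}

We call the kernels in (ii) \emph{Schoenberg kernels}. By \cite{Sch}, they are exactly the continuous functions of $\langle\bx,\bx'\rangle$ that are positive definite on the spheres of all dimensions. If $b_j>0$ and $T$ is a tensor of order $j$, then the feature map $(\sqrt{b_j}\,\bx^{\otimes j})_j$ shows that
\begin{equation}\label{2.2}
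\|\bx\mapsto\langle T,\bx^{\otimes j}\rangle\|_{\cH}\le\|T\|/\sqrt{b_j},
\end{equation}
where $\|T\|$ is the Euclidean norm of the entries of $T$.

A real trigonometric polynomial $h$ of degree at most $m$ satisfies
\begin{equation}\label{2.3}
h'(\varphi)^2+m^2h(\varphi)^2\le m^2\|h\|_\infty^2,\qquad
\|h\|_\infty\le\frac{2m+1}{2\pi}\int_0^{2\pi}|h| .
\end{equation}
The first is the Bernstein--Szeg\H{o} inequality \cite[Chapter 4]{DL}. The second follows by bounding each Fourier coefficient.

Next we define the distribution $P_k$ for $k\in\mathbb{N}$. Let
$$
v(\varphi)=\frac1{2\pi}\Big(1+\frac{\sin^2k\varphi}{k\sin^2\varphi}\Big).
$$
The second term in the bracket is a Fej\'er kernel. Hence $v$ is an even, $\pi$-periodic trigonometric polynomial of degree $2k-2$, and
\begin{equation}\label{2.4}
\int_0^\pi v=1,\qquad \frac1{2\pi}\le v\le v(0)=v(\pi)=\frac{k+1}{2\pi}.
\end{equation}
Let $u$ be the $\pi$-periodic function with $u(\varphi)=\int_0^\varphi v$ on $[0,\pi)$. Then $0\le u\le1$, and $u(\varphi)+u(\pi-\varphi)=1$ on $(0,\pi)$. Let $\sigma=+1$ on $[0,\pi)$ and $\sigma=-1$ on $[\pi,2\pi)$. Put $a=1/(39\pi)$ and
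$$
\bz(\varphi)=\tfrac14(1,\cos\varphi,\sin\varphi),\qquad \bz_*=(1/\sqrt2,0,0).
$$
We draw $(\bz,y)$ as follows. With probability $2/3$ it equals $(\bz_*,+1)$. Otherwise $\bz=\bz(\varphi)$, where $(\varphi,y)$ has the densities
\begin{equation}\label{2.5}
p_y(\varphi)=\begin{cases}a\,(4+u(\varphi)),&y=\sigma(\varphi),\\ a\,(1+2u(\varphi)),&y=-\sigma(\varphi),\end{cases}
\end{equation}
whose total mass is $13\pi a=1/3$. Independently, we draw a \emph{tag} $\boldsymbol{\omega}$ uniformly from the standard basis of $\mathbb{R}^{2^k}$. Then $P_k$ is the law of $(\bx,y)$, where
$$
\bx=\big(\bz,\sqrt{1-\|\bz\|^2}\,\boldsymbol{\omega}\big)\in\mathbb{R}^{d},\qquad d=2^k+3.
$$

Write $\bz=(z^{(1)},z^{(2)},z^{(3)})$. The affine function
\begin{equation}\label{2.6}
f^*(\bx)=4z^{(3)}+\frac{4z^{(1)}-1}{2\sqrt2-1}
\end{equation}
equals $\sin\varphi$ if $\bz=\bz(\varphi)$, and equals $1$ if $\bz=\bz_*$. So $\sgn f^*$ is a Bayes rule. The conditional probability of a flipped label is at most $3/8$, and $\mathcal{R}^*=4/39$.

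In the rest of the paper we assume that
\begin{equation}\label{2.7}
N_0\le N\le2^{k/5},
\end{equation}
where $N_0$ is a sufficiently large absolute constant. We put $\delta=2\sqrt{\log N/N}$. Let $I$ be the set of indices with $\bz_i=\bz(\varphi_i)$, and let $I_*$ be the set of indices with $\bz_i=\bz_*$. We call $D$ \emph{regular} if its tags are distinct and
\begin{equation}\label{2.8}
\Big|\frac1N\#\{i\in I:\varphi_i\in U,\ y_i=y\}-\int_Up_y\Big|\le\delta
\end{equation}
for both labels $y$ and all intervals $U\subseteq[0,2\pi)$.

\begin{lemma}\label{lem:2.1}
The data $D$ are regular with probability at least $1-1/N$. If $D$ is regular, then $|\#I/N-1/3|\le2\delta$, and every Lipschitz function $H$ on $[0,2\pi]$ satisfies
\begin{equation}\label{2.9}
\Big|\frac1N\sum_{i\in I,\ y_i=y}H(\varphi_i)-\int_0^{2\pi}Hp_y\Big|\le\delta\Big(\|H\|_\infty+\int_0^{2\pi}|H'|\Big),\qquad y\in Y.
\end{equation}
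\end{lemma}

\begin{proof}
Two tags coincide with probability at most $N^22^{-k}\le N^{-3}$. Encode $(\varphi,+1)$ by $\varphi$, $(\varphi,-1)$ by $2\pi+\varphi$, and $\bz_*$ by $4\pi$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution function of this variable is within $\delta/2$ of the true one, except with probability $2e^{-N\delta^2/2}=2N^{-2}$. This gives (\ref{2.8}). The bound on $\#I$ follows by taking $U=[0,2\pi)$, and (\ref{2.9}) follows by integration by parts.
\end{proof}

All later arguments are deterministic and use only the regularity of $D$. This is why they hold for all losses, kernels and parameters at the same time.

\section{Representer Theorem and Reduction to a Circle}\label{sec:3}

Let $D$ be regular, and let $\Phi$ be a power series with nonnegative coefficients and $\Phi(1)=1$. To a function
\begin{equation}\label{3.1}
f=\beta+\sum_{i=1}^Nc_i\Phi(\langle\bx_i,\cdot\rangle)
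\end{equation}
we associate
$$
G(\bz)=\beta+\sum_{i=1}^Nc_i\Phi(\langle\bz_i,\bz\rangle),\qquad g(\varphi)=G(\bz(\varphi)).
$$
Distinct tags are orthogonal, so
\begin{equation}\label{3.2}
f(\bx_i)=G(\bz_i)+\kappa_ic_i,\qquad \kappa_i=1-\Phi(\|\bz_i\|^2).
\end{equation}
Also $f(\bx)=G(\bz)$ whenever the tag of $\bx$ does not occur in $D$. This event is independent of $(\bz,y)$ and has probability at least $1-N^{-4}$. With $W=\{\varphi:\sgn g(\varphi)\ne\sigma(\varphi)\}$, we obtain
\begin{equation}\label{3.3}
\tfrac12\cE(G)\le\cE(f)\le\cE(G)+N^{-4},\qquad
\cE(G)=a\int_W(3-u)+\tfrac23\mathbf{1}\{G(\bz_*)<0\}.
\end{equation}
The inner products that enter $G$ are
\begin{equation}\label{3.4}
\langle\bz(\varphi),\bz(\psi)\rangle=\frac{1+\cos(\varphi-\psi)}{16}\in\Big[0,\frac18\Big],\quad
\langle\bz(\varphi),\bz_*\rangle=\frac1{4\sqrt2},\quad \|\bz_*\|^2=\frac12 .
\end{equation}

The next proposition contains everything that we use about a convex loss.

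\begin{proposition}\label{prop:3.1}
Let $D$ be regular and let Assumption \ref{ass} hold. Let $f_D$ be a nonconstant minimizer of Optimization (\ref{2.1}), with or without an offset. Then a positive multiple $f$ of $f_D$ has the form (\ref{3.1}) with $\Phi(0)=0$, and there are nonincreasing $2$-Lipschitz functions $\Xi$, $\Xi_*$ with $\Xi_*(0)\ge\Xi(0)=1$ such that

{\rm(i)} $\beta\sum_ic_i\ge0$;

{\rm(ii)} $c_i=y_i\Xi(y_ig(\varphi_i))$ for $i\in I$, and $c_i=\Xi_*(G(\bz_*))$ for $i\in I_*$;

{\rm(iii)} $c_if(\bx_i)\le|f(\bx_i)|+|c_i|$ for all $i$.
\end{proposition}

\begin{proof}
Since $f_D$ is not constant, $b=\sum_{j\ge1}b_j$ is positive. Let $\Phi(t)=b^{-1}\sum_{j\ge1}b_jt^j$. Then $\Phi(t)\le t$ on $[0,1]$. The numbers $\kappa_i$ equal $\kappa=1-\Phi(1/8)$ on $I$ and $\kappa_*=1-\Phi(1/2)$ on $I_*$, and $1/2\le\kappa_*\le\kappa\le1$. The matrix $A$ is the sum of $b\operatorname{diag}(\kappa_i)$ and a positive semidefinite matrix, so it is invertible. Thus evaluation at the $\bx_i$ maps $\cH$ onto $\mathbb{R}^N$, and the chain rule for convex subdifferentials applies.

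Hence there are $\zeta_i\in\partial\ell(y_if_D(\bx_i))$ such that $f_D$ equals $-(2\lambda N)^{-1}\sum_iy_i\zeta_iK(\bx_i,\cdot)$ plus the offset. If an offset is present, then also $\sum_iy_i\zeta_i=0$. So $f_D$ has the form (\ref{3.1}) with $c_i=-by_i\zeta_i/(2\lambda N)$, and either $\beta=(b_0/b)\sum_ic_i$ or $\sum_ic_i=0$. This proves (i). After multiplying $\ell$ by $b/(2\lambda N)$, the function $f=f_D$ satisfies
\begin{equation}\label{3.5}
-y_ic_i\in\partial\ell(y_if(\bx_i)).
\end{equation}

For $r>0$ let $\Xi_r(t)$ be the unique $\xi$ with $-\xi\in\partial\ell(t+r\xi)$. The function $-\Xi_r$ is the derivative of the Moreau envelope of $\ell$, so $\Xi_r$ is nonincreasing and $1/r$-Lipschitz (see \cite[Chapter 12]{BC}). We have $\Xi_r(0)>0$. Otherwise $\ell$ would have a nonnegative subgradient at a nonpositive point, and would be nondecreasing on $[0,\infty)$.

Put $\Xi=\Xi_\kappa$ and $\Xi_*=\Xi_{\kappa_*}$. If $\Xi_*(0)<\Xi(0)$, then $\kappa_*\Xi_*(0)<\kappa\Xi(0)$, and the monotonicity of $\partial\ell$ gives $-\Xi_*(0)\le-\Xi(0)$, a contradiction. So $\Xi_*(0)\ge\Xi(0)$. Let $\xi_0=\Xi(0)$. We replace $f$ by $f/\xi_0$ and $\ell$ by $\ell(\xi_0\,\cdot)/\xi_0^2$. This preserves (i) and (\ref{3.5}), and makes $\Xi(0)=1$.

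Now (ii) follows from (\ref{3.2}) and (\ref{3.5}). Finally $-1\in\partial\ell(\kappa)$, so monotonicity and (\ref{3.5}) give $(y_ic_i-1)(y_if(\bx_i)-\kappa)\le0$. This implies (iii).
\end{proof}

For the upper bounds we need to compare empirical means with expectations.

\begin{lemma}\label{lem:3.2}
Let $D$ be regular and $K=\Phi(\langle\cdot,\cdot\rangle)$ with $\Phi(1)=1$. Let $f$ have the form (\ref{3.1}) with $\beta=0$, and put $R=\|f\|_{\cH}$. Then $|G|\le R$ and $|g'|\le R$. Moreover, let $\chi$ be $1$-Lipschitz with $|\chi(0)|\le1$, and let $\psi(\bx,y)$ be either $1$ or $yf^*(\bx)$. Then
$$
\Big|\frac1N\sum_{i=1}^N\chi(y_if(\bx_i))\psi(\bx_i,y_i)-\mathbb{E}\big[\chi(yG(\bz))\psi(\bx,y)\big]\Big|\le C\delta(1+R).
$$
\end{lemma}

\begin{proof}
By (\ref{3.2}), $R^2=\|G\|_0^2+\sum_i\kappa_ic_i^2$, where $\|\cdot\|_0$ is the RKHS norm of the kernel $\Phi(\langle\bz,\bz'\rangle)$. Hence $|G|\le R$. Since $\Phi'\le1$ on $[0,1/8]$,
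$$
|g(\varphi+t)-g(\varphi)|^2\le2R^2\Big(\Phi\Big(\frac18\Big)-\Phi\Big(\frac{1+\cos t}{16}\Big)\Big)\le R^2t^2 .
$$
Also $\sum_i(f(\bx_i)-G(\bz_i))^2=\sum_i\kappa_i^2c_i^2\le R^2$. So replacing $f(\bx_i)$ by $G(\bz_i)$ changes the empirical mean by at most $R/\sqrt N\le\delta R$. Now apply (\ref{2.9}) to the indices in $I$, and use $|\#I_*/N-2/3|\le2\delta$ for the others.
\end{proof}

\section{Error Analysis for Convex Loss}\label{sec:4}

This section proves the main result.

\begin{theorem}\label{thm:4.1}
There are absolute constants $c_*>0$ and $N_0$ with the following property. Let $N_0\le N\le2^{k/5}$ and let $D$ be a regular sample from $P_k$, which is the case with probability at least $1-1/N$. Then for all $\ell$ and $K$ satisfying Assumption \ref{ass} and all $\lambda>0$, every minimizer $f_D$ of Optimization (\ref{2.1}), with or without an offset, satisfies
$$
\cE(f_D)\ge c_*/k .
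$$
\end{theorem}

The proof rests on two lemmas. The first shows that a solution which changes sign on the circle is at most polynomially smaller than its coefficients.

\begin{lemma}\label{lem:4.2}
Let $f$ be as in Proposition \ref{prop:3.1}, and suppose that $g$ has a zero. Then
$$
\|\bc\|_1\le6N^2,\qquad \|g\|_\infty\ge N^{-12}.
$$
\end{lemma}

\begin{proof}
All inner products in (\ref{3.4}) lie in $[0,1/2]$. Since $g$ has a zero, $|\beta|\le\Phi(1/2)\|\bc\|_1$. Hence, on the circle and at $\bz_*$,
\begin{equation}\label{4.1}
|G|\le2\Phi(1/2)\|\bc\|_1\le\|\bc\|_1,
\end{equation}
and $|f(\bx_i)|\le2\|\bc\|_1$. By (\ref{3.2}) and Proposition \ref{prop:3.1} (i) and (iii),
$$
\frac{\|\bc\|_1^2}{2N}\le\sum_i\kappa_ic_i^2\le\sum_ic_if(\bx_i)\le3N\|\bc\|_1 .
$$
This gives the first bound.

We claim that $\Phi(1/2)>N^{-3}$. Otherwise (\ref{4.1}) gives $|G|\le12/N$. Then Proposition \ref{prop:3.1} (ii) shows that $|c_i|\le1+24/N$ on $I$ and $c_i\ge1-24/N$ on $I_*$. As $\#I\le2N/5$, we get $\sum_{I_*}c_i>\sum_I|c_i|$. Thus $\sum_ic_i>0$, and so $\beta\ge0$. By (\ref{3.4}),
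$$
g\ge\Phi\Big(\frac1{4\sqrt2}\Big)\sum_{i\in I_*}c_i-\Phi\Big(\frac18\Big)\sum_{i\in I}|c_i|>0
$$
everywhere, a contradiction. The coefficients of $\Phi$ sum to one, so Jensen's inequality now gives $\Phi(1/16)\ge\Phi(1/2)^4\ge N^{-12}$.

For some constant $\beta'$ we have
\begin{equation}\label{4.2}
g(\varphi)=\beta'+\sum_{i\in I}c_i\,q(\varphi-\varphi_i),\qquad q(\varphi)=\Phi\Big(\frac{1+\cos\varphi}{16}\Big).
\end{equation}
The cosine coefficients of $(1+\cos\varphi)^j$ are nonnegative, and that of $\cos\varphi$ is at least $j$. So the coefficient $q_1$ of $\cos\varphi$ in $q$ satisfies $q_1\ge\Phi(1/16)\ge N^{-12}$.

We may assume $\|g\|_\infty\le1/100$. Then $|c_i-y_i|\le1/50$ on $I$. The symmetry of $u$ gives
\begin{equation}\label{4.3}
\sum_y\int_0^{2\pi}y\,p_y(\varphi)\sin\varphi\,d\varphi=a\int_0^{2\pi}(3-u)|\sin\varphi|\,d\varphi=\frac{10}{39\pi}>0.08 .
\end{equation}
Hence (\ref{2.9}) yields $\sum_Ic_i\sin\varphi_i\ge N/20$. The coefficient of $\sin\varphi$ in $g$ is $q_1\sum_Ic_i\sin\varphi_i$, and it is at most $2\|g\|_\infty$. The second bound follows.
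\end{proof}

From now on let $m=\lceil5\log_2N\rceil$ and $\eta=1/2500$. By (\ref{2.7}), $m\le k$. By the choice of $N_0$, $m$ is large and $\delta\le m^{-10}$. The second lemma is the obstruction on the circle. It assumes no bound on the size or on the Lipschitz constant of $\Xi$.

\begin{lemma}\label{lem:4.3}
Let $D$ be regular. Let $h$ be a real trigonometric polynomial of degree at most $m$ with $\|h\|_\infty=1$ and mean value $\bar h$. Let $\Xi$ be Lipschitz and nonincreasing with $\Xi(0)=1$. Put $h_i=h(\varphi_i)$ and $\tilde c_i=y_i\Xi(y_ih_i)$ for $i\in I$, and suppose that
\begin{equation}\label{4.4}
\Big|\frac1N\sum_{i\in I}\tilde c_ih'(\varphi_i)\Big|\le\frac1N,\qquad
\frac1N\sum_{i\in I}\tilde c_i(h_i-\bar h)\ge-1 .
\end{equation}
Then the set $E=\{\varphi:\sigma(\varphi)h(\varphi)<-m^{-3}\}$ satisfies $|E|\ge\eta/k$.
\end{lemma}

\begin{proof}
Suppose that $|E|<\eta/k$. Choose $\varphi_0$ with $|h(\varphi_0)|=1$. By (\ref{2.3}),
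\begin{equation}\label{4.5}
h(\varphi_0)h(\varphi)\ge1-m|\varphi-\varphi_0|,\qquad\varphi\in\mathbb{R}.
\end{equation}
Integrals without limits are taken over $[0,2\pi]$.

\emph{Step 1: $h$ is small at the Bayes boundary.} Let $\mu=\int|h|v$. By (\ref{2.4}) and (\ref{4.5}), $\mu\ge1/(2\pi m)$, so $m^{-3}\le\eta\mu$. The product $hv$ has degree at most $3k-2$. Hence (\ref{2.3}) gives $\|hv\|_\infty\le k\mu$ and $\|(hv)'\|_\infty\le3k^2\mu$. Since $\sigma h\ge-m^{-3}$ outside $E$ and $\int v=2$,
\begin{equation}\label{4.6}
\int\sigma hv\ge\mu-2|E|k\mu-4m^{-3}\ge\mu/2 .
\end{equation}
Each of the two arcs of length $\eta/k$ adjacent to $0$ contains a point outside $E$. At one of these points $hv\ge-m^{-3}v(0)$, and at the other $hv\le m^{-3}v(0)$. Therefore $|h(0)|v(0)\le m^{-3}v(0)+3\eta k\mu$. The same holds at $\pi$. As $v(0)\ge k/(2\pi)$,
\begin{equation}\label{4.7}
|h(0)|,\ |h(\pi)|\le m^{-3}+6\pi\eta\mu\le20\eta\mu .
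\end{equation}

\emph{Step 2: bounds for the weights.} Let $M=\max_{|t|\le3/4}|\Xi(t)|\ge1$. Outside $E$ we have $h\ge-m^{-3}$ on one half of the circle and $h\le m^{-3}$ on the other. Hence $|\bar h|\le3/5$. For both labels the function $t\mapsto y\Xi(yt)$ is nonincreasing. So the second condition in (\ref{4.4}) gives
$$
\frac1N\sum_{i\in I}|y_i\Xi(y_i\bar h)-\tilde c_i|\,|h_i-\bar h|
=\frac1N\sum_{i\in I}\big(y_i\Xi(y_i\bar h)-\tilde c_i\big)(h_i-\bar h)\le2M+1\le3M .
$$
If $|h_i|\le3/4$, then $|\tilde c_i|\le M$. Otherwise $|h_i-\bar h|\ge3/20$. It follows that
\begin{equation}\label{4.8}
\frac1N\sum_{i\in I}|\tilde c_i|\le21M .
\end{equation}

Let $\theta=m^{-5}$. Let $\hat\Xi$ be the continuous function that equals $\Xi$ on $[-1+\theta,1-\theta]$ and is constant on each side of this interval. By (\ref{4.5}), there is an interval of length $m^{-6}$ on which $h$ has constant sign and $|h|\ge1-\theta$. Since $p_y\ge a$, (\ref{2.8}) shows that it contains at least $aNm^{-6}/2$ sample points of each label. For one label these points have $|\tilde c_i|\ge\Xi(-1+\theta)$, and for the other they have $|\tilde c_i|\ge-\Xi(1-\theta)$. So (\ref{4.8}) gives
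\begin{equation}\label{4.9}
\|\hat\Xi\|_\infty=\max\{\Xi(-1+\theta),-\Xi(1-\theta)\}\le CMm^6 .
\end{equation}

\emph{Step 3: passage to an integral.} Define
$$
H_y=y\,\hat\Xi(yh)\,h',\qquad T=\sum_y\int H_yp_y .
$$
By monotonicity, $|\Xi-\hat\Xi|\le|\Xi-1|\le|\Xi|+1$. If $\Xi(y_ih_i)\ne\hat\Xi(y_ih_i)$, then $|h_i|>1-\theta$, and (\ref{2.3}) gives $|h'(\varphi_i)|\le m\sqrt{2\theta}=\sqrt2\,m^{-3/2}$. Hence (\ref{4.8}) and the first condition in (\ref{4.4}) give
$$
\Big|\frac1N\sum_{i\in I}H_{y_i}(\varphi_i)\Big|\le CMm^{-3/2}.
$$
The interval $[0,2\pi]$ splits into at most $2m+1$ intervals on which $h$ is monotone. So the total variation of $\hat\Xi(yh)$ is at most $2(2m+1)\|\hat\Xi\|_\infty$. Together with $|h'|\le m$, $|h''|\le m^2$ and (\ref{4.9}), this gives $\|H_y\|_\infty+\int|H_y'|\le CMm^8$. By (\ref{2.9}) and $\delta\le m^{-10}$,
\begin{equation}\label{4.10}
|T|\le CMm^{-3/2}.
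\end{equation}

\emph{Step 4: a lower bound for $T$.} Let
$$
\Lambda(t)=-\int_0^t\hat\Xi,\qquad V(t)=\Lambda(t)+2\Lambda(-t),\qquad Q=\int V(\sigma h)\,v .
$$
Then $H_y=-(\Lambda(yh))'$. We integrate by parts on $(0,\pi)$ and on $(\pi,2\pi)$. On each of them $u'=v$, and $u$ runs from $0$ to $1$. So (\ref{2.5}) gives
\begin{equation}\label{4.11}
T=a(Q-B),\qquad |B|\le26\max\{|\Lambda(\pm h(0))|,|\Lambda(\pm h(\pi))|\},
\end{equation}
where $B$ collects the boundary terms and $26=2(4+5+1+3)$.

The function $V$ is convex, with $V(0)=0$ and $V'(0)=1$. For $t\ge0$ we have $\hat\Xi(-t)\ge\max\{1,\hat\Xi(t)\}$, and therefore
\begin{equation}\label{4.12}
V'(t)=2\hat\Xi(-t)-\hat\Xi(t)\ge\max\{|\hat\Xi(t)|,|\hat\Xi(-t)|\}.
\end{equation}
Thus $V$ is increasing on $[0,\infty)$, and $|\Lambda(\pm t)|\le V(t)$ there. Jensen's inequality for the probability density $v/2$ and (\ref{4.6}) give $Q\ge2V(\mu/4)$. By (\ref{4.7}) and convexity,
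$$
|B|\le26V(20\eta\mu)\le26\cdot80\eta\,V(\mu/4)\le Q/2 .
$$
Hence $T\ge aQ/2$.

By (\ref{4.12}), $V'(3/4)\ge M$. So $V(t)\ge t+(M-1)(t-3/4)_+$ for all $t\in\mathbb{R}$. By (\ref{4.5}), $|h|\ge7/8$ on an arc of length $1/(4m)$. After removing $E$ from this arc, we find that $\sigma h\ge7/8$ on a set of measure at least $1/(8m)$. With (\ref{2.4}) and (\ref{4.6}) we obtain
$$
Q\ge\frac\mu2+\frac{M-1}{128\pi m}\ge\frac{M}{128\pi m}.
$$
Thus $T\ge aM/(256\pi m)$. Since $m$ is large, this contradicts (\ref{4.10}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4.1}]
A constant function misclassifies half of the circle, so its excess risk is at least $2\pi a$. Otherwise, let $f$, $g$ and $\Xi$ be given by Proposition \ref{prop:3.1}. By (\ref{3.3}), $\cE(f_D)=\cE(f)\ge a|W|$. So it suffices to show that $|W|\ge\eta/k$, and then $c_*=a\eta$. If $g$ has no zero, then $|W|=\pi$. We may therefore apply Lemma \ref{lem:4.2}.

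Let $\tilde q$ and $\tilde g$ be obtained from $q$ and $g$ in (\ref{4.2}) by keeping $\beta'$ and dropping the terms of $\Phi$ of degree larger than $m$. Then $\tilde q=\sum_{j=0}^m\tilde q_j\cos j\varphi$ with $\tilde q_j\ge0$, and $|q-\tilde q|\le8^{-m}\le N^{-15}$. Lemma \ref{lem:4.2} gives
\begin{equation}\label{4.13}
\|g-\tilde g\|_\infty\le6N^{-13},\qquad S:=\|\tilde g\|_\infty\ge N^{-12}/2 .
\end{equation}
Let $h=\tilde g/S$. Since $\tilde q'$ is odd, we have the rotation identity
$$
S\sum_{i\in I}c_ih'(\varphi_i)=\sum_{i,l\in I}c_ic_l\,\tilde q'(\varphi_i-\varphi_l)=0 .
$$
Since $\tilde q_j\ge0$, we also have
$$
S\sum_{i\in I}c_i(h(\varphi_i)-\bar h)=\sum_{j=1}^m\tilde q_j\Big[\Big(\sum_{i\in I}c_i\cos j\varphi_i\Big)^2+\Big(\sum_{i\in I}c_i\sin j\varphi_i\Big)^2\Big]\ge0 .
$$
By Proposition \ref{prop:3.1} (ii) and (\ref{4.13}), the numbers $\tilde c_i=y_i\Xi(Sy_ih(\varphi_i))$ satisfy $|\tilde c_i-c_i|\le12N^{-13}$. As $|h'|\le m$ and $|h-\bar h|\le2$, the conditions (\ref{4.4}) hold for $h$ and the function $\Xi(S\,\cdot)$.

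By Lemma \ref{lem:4.3}, $\sigma\tilde g<-Sm^{-3}$ on a set of measure at least $\eta/k$. By (\ref{4.13}), $\|g-\tilde g\|_\infty\le12S/N<Sm^{-3}$. So $\sigma g<0$ on this set, and $|W|\ge\eta/k$.
\end{proof}

For $k=\lceil5\log_2N\rceil$, Theorem \ref{thm:4.1} gives a lower bound of order $1/\log N$. This order is attained. We use the kernel and the polynomial approximation argument of Shalev-Shwartz, Shamir and Sridharan \cite{SSS}.

\begin{proposition}\label{prop:4.4}
Let (\ref{2.7}) hold and let $D$ be a regular sample from $P_k$. For $\ell(t)=(1-t)_+$, $K(\bx,\bx')=1/(2-\langle\bx,\bx'\rangle)$ and $\lambda=N^{-1/4}$, the minimizer of Optimization (\ref{2.1}) satisfies $\cE(f_D)\le C/\log N$.
\end{proposition}

\begin{proof}
Let $p=\lfloor(\log_2N)/30\rfloor$. Convolving $\sigma$ with a Jackson kernel \cite[Chapter 7]{DL} gives $\tau(\varphi)=\sum_{j=1}^pt_j\sin j\varphi$ with $|\tau|\le1$ and $\int|\tau-\sigma|\le C/p$. In particular $|t_j|\le2$. The polynomial
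$$
f_0(\bx)=\sum_{j=1}^pt_j4^j\operatorname{Im}\big(z^{(2)}+\mathrm{i}z^{(3)}\big)^j+\frac{4z^{(1)}-1}{2\sqrt2-1}
$$
equals $\tau(\varphi)$ if $\bz=\bz(\varphi)$, and equals $1$ if $\bz=\bz_*$. Here $b_j=2^{-j-1}$, and the tensor that represents $\operatorname{Im}(z^{(2)}+\mathrm{i}z^{(3)})^j$ has norm at most $2^{j/2}$. So (\ref{2.2}) gives $\|f_0\|_{\cH}\le C8^p$, and $\lambda\|f_0\|_{\cH}^2\le CN^{-1/20}$.

The hinge risk of $f_0$ is $2\mathcal{R}^*+a\int(3-u)|\tau-\sigma|$. By (\ref{2.9}), its empirical hinge risk differs from this by at most $C\delta p$. Hence the optimal value of Optimization (\ref{2.1}) is at most $2\mathcal{R}^*+C/\log N$. Comparison with $0$ gives $\|f_D\|_{\cH}\le N^{1/8}$. So Lemma \ref{lem:3.2} shows that the function $G$ associated with $f_D$ satisfies $\mathbb{E}(1-yG)_+\le2\mathcal{R}^*+C/\log N$. Zhang's inequality \cite[Theorem 2.31]{SC} states that $\cE(G)\le\mathbb{E}(1-yG)_+-2\mathcal{R}^*$. Now (\ref{3.3}) gives the claim.
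\end{proof}

\section{Splitting Method for Nonconvex Loss}\label{sec:5}

We now show that the same data are easy for a nonconvex loss. Throughout this section,
\begin{equation}\label{5.1}
K(\bx,\bx')=\exp(-\|\bx-\bx'\|^2)=e^{-2}e^{2\langle\bx,\bx'\rangle},\qquad \lambda=\delta,\qquad \epsilon=\lambda^{1/3}.
\end{equation}
By (\ref{2.2}) and (\ref{2.6}), $\|f^*\|_{\cH}\le C$. We use the smoothed ramp loss
$$
\ell_0(t)=\int_t^\infty w,\qquad w(t)=(1-|t|)_+ .
$$
It is piecewise quadratic, and a direct calculation gives
\begin{equation}\label{5.2}
\ell_0(t)+\ell_0(-t)=1,\qquad \ell_0(|t|)\le w(t),\qquad \ell_0(t)\le\tfrac35(1-t)_+ .
\end{equation}
Let $J$ be the objective of Optimization (\ref{2.1}) for $\ell_0$, and let $F(\bal)=\frac1N\sum_i\ell_0(y_i\alpha_i)$. Then
\begin{equation}\label{5.3}
\nabla J(f)=2\lambda f-\frac1N\sum_{i=1}^Ny_iw(f(\bx_i))K(\bx_i,\cdot).
\end{equation}
Algorithm \ref{alg} is the iteration of \cite{MoYe} with a specific starting point, penalty and stopping rule. It uses the data only through $A$ and the labels.

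\begin{algorithm}[H]
\caption{Splitting Method Started from the Hinge Loss SVM}\label{alg}
\begin{algorithmic}
\STATE Let $s^0=\sum_ic_i^0K(\bx_i,\cdot)$ be the hinge loss SVM with regularization parameter $2\lambda$.
\STATE Put $\bga^0=-\nabla F(A\bc^0)$ and $\rho=5/N$.
\FOR{$n=0,1,2,\dots$}
\STATE (1) $\bal^{n+1}=\operatorname{argmin}_{\bal}\ F(\bal)+\frac\rho2\|\bal-A\bc^n+\bga^n/\rho\|^2$.
\STATE (2) Solve $(2\lambda\,\mathrm{Id}+\rho A)\bc^{n+1}=\rho\bal^{n+1}+\bga^n$.
\STATE (3) $\bga^{n+1}=2\lambda\bc^{n+1}$ and $s^{n+1}=\sum_ic_i^{n+1}K(\bx_i,\cdot)$.
\STATE (4) If $\|\nabla J(s^{n+1})\|_{\cH}\le\epsilon^2$, return $s_D=s^{n+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:5.1}
Let (\ref{2.7}) hold and let $D$ be a regular sample from $P_k$. With the choices (\ref{5.1}), Algorithm \ref{alg} stops after at most $N^{2/3}+1$ iterations, and
$$
\cE(s_D)\le C(\log N/N)^{1/6}.
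$$
\end{theorem}

Again we need two lemmas. The first is a descent estimate of a kind that is known for ADMM with a smooth term (see \cite{LP,TP}). We include a short proof for our order of updates.

\begin{lemma}\label{lem:5.2}
The iterates satisfy $J(s^n)\le J(s^0)$ for all $n$, and $\sum_{n\ge1}\|\nabla J(s^n)\|_{\cH}^2\le26J(s^0)$.
\end{lemma}

\begin{proof}
On $\mathbb{R}^N$ let $\langle\cdot,\cdot\rangle_N$ be the Euclidean inner product divided by $N$, with norm $\|\cdot\|_N$. The map $\bxi=N\nabla F$ is $1$-Lipschitz. Put $\bDe^n=A(\bc^{n+1}-\bc^n)$ and $\be^n=\bal^{n+1}-A\bc^n$. Steps (1) and (2) say that
\begin{equation}\label{5.4}
\be^n=-\bga^n/\rho-\tfrac15\bxi(\bal^{n+1}),\qquad 2\lambda N\bc^{n+1}=-\bxi(\bal^{n+1})-5\bDe^n .
\end{equation}
The problem in step (1) is strongly convex, so the choice of $\bga^0$ gives $\be^0=\boldsymbol{0}$. For $n\ge1$, step (3) and (\ref{5.4}) give
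$$
\be^n=\bDe^{n-1}-\tfrac15\big(\bxi(\bal^{n+1})-\bxi(\bal^n)\big),\qquad \bal^{n+1}-\bal^n=\be^n-\be^{n-1}+\bDe^{n-1}.
$$
Fix $n_1\ge1$, and let $\mathsf{E}^2=\sum_{n<n_1}\|\be^n\|_N^2$ and $\mathsf{D}^2=\sum_{n<n_1}\|\bDe^n\|_N^2$. Then $\mathsf{E}\le\mathsf{D}+\frac15(2\mathsf{E}+\mathsf{D})$, that is, $\mathsf{E}\le2\mathsf{D}$. By the smoothness of $F$, the convexity of the regularizer and (\ref{5.4}),
\begin{align*}
J(s^{n+1})-J(s^n)&\le\langle\bxi(A\bc^n),\bDe^n\rangle_N+\tfrac12\|\bDe^n\|_N^2+\langle2\lambda N\bc^{n+1},\bDe^n\rangle_N\\
&\le\|\be^n\|_N\|\bDe^n\|_N-\tfrac92\|\bDe^n\|_N^2 .
\end{align*}
Summation gives $J(s^{n_1})\le J(s^0)-\frac52\mathsf{D}^2$. Since $K(\bx,\bx)=1$, (\ref{5.3}) and (\ref{5.4}) also give
$$
\|\nabla J(s^{n+1})\|_{\cH}\le\|\bxi(A\bc^{n+1})-\bxi(\bal^{n+1})-5\bDe^n\|_N\le6\|\bDe^n\|_N+\|\be^n\|_N .
$$
The sum of the squares over $n<n_1$ is at most $64\mathsf{D}^2\le26J(s^0)$.
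\end{proof}

The second lemma shows that approximate stationary points below a fixed level classify well. For a symmetric nonconvex loss on halfspaces, the accuracy of stationary points under bounded noise was discovered by Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ}. We borrow their idea of testing the gradient in the direction of the Bayes rule.

\begin{lemma}\label{lem:5.3}
Let $D$ be regular and let $f$ lie in the span of the $K(\bx_i,\cdot)$. If $\|\nabla J(f)\|_{\cH}\le\epsilon^2$ and $J(f)\le6/39$, then $\cE(f)\le C\epsilon$.
\end{lemma}

\begin{proof}
Let $r=\epsilon\|f\|_{\cH}$. The error term in Lemma \ref{lem:3.2} is then at most $C\epsilon^2(1+r)$. Define
$$
Z_0=\mathbb{E}\,w(G),\qquad Z_1=\mathbb{E}[w(G)\,yf^*]=a\int_0^{2\pi}(3-u)\,w(g)\,|\sin\varphi|\,d\varphi+\tfrac23w(G(\bz_*)).
$$
The inner product of (\ref{5.3}) with $f^*$ and Lemma \ref{lem:3.2} give $Z_1\le C\epsilon^2(1+r)$. Splitting the circle according to whether $|\sin\varphi|\le\epsilon$, we get $Z_0\le C(\epsilon+Z_1/\epsilon)\le C\epsilon(1+r)$. Since $|t|w(t)\le w(t)$, the inner product of (\ref{5.3}) with $f$ gives
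$$
2\epsilon r^2=2\lambda\|f\|_{\cH}^2\le Z_0+C\epsilon^2(1+r)+\epsilon r\le C\epsilon(1+r).
$$
Hence $r\le C$, $Z_0\le C\epsilon$, $Z_1\le C\epsilon^2$ and $|g'|\le C/\epsilon$.

If $g(\varphi_0)=0$, then $w(g)\ge1/2$ on an arc of length $\epsilon/C$ around $\varphi_0$. So $Z_1\le C\epsilon^2$ forces $|\sin\varphi_0|\le C_1\epsilon$ for an absolute constant $C_1$. Thus $g$ has constant sign on each of the two arcs where $|\sin\varphi|>C_1\epsilon$.

By Lemma \ref{lem:3.2} and (\ref{5.2}),
$$
\frac6{39}+C\epsilon^2\ge\mathbb{E}\,\ell_0(yG)=\frac4{39}+a\int_0^{2\pi}(3-u)\,\ell_0(\sigma g)+\frac23\ell_0(G(\bz_*)).
$$
If $G(\bz_*)<0$, then the last term is at least $1/3$, which is impossible. If $\sigma g<0$ on one of the two arcs, then $\ell_0(\sigma g)\ge1-w(g)$ there. The middle term is then at least $a\int_0^\pi(3-u)-C\epsilon=2.5/39-C\epsilon$, which is also impossible. Hence $G(\bz_*)\ge0$ and $|W|\le C\epsilon$. Now (\ref{3.3}) gives the claim.
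\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:5.1}]
By (\ref{4.3}), the hinge risk of $f^*$ is $(13-10/\pi)/39$. We use the last inequality in (\ref{5.2}), the optimality of $s^0$ and (\ref{2.9}) to get
$$
J(s^0)\le\frac35\Big(\frac1N\sum_i(1-y_if^*(\bx_i))_++2\lambda\|f^*\|_{\cH}^2\Big)\le\frac{5.9}{39}+C\delta\le\frac6{39}.
$$
By Lemma \ref{lem:5.2}, $\sum_{n\ge1}\|\nabla J(s^n)\|_{\cH}^2\le4$. So the stopping test fails at most $4\epsilon^{-4}\le N^{2/3}$ times. Moreover $J(s_D)\le6/39$, and Lemma \ref{lem:5.3} applies to $s_D$.
\end{proof}

For global minimizers, the same rate holds for the ramp loss used in \cite{MoYe} and for the discontinuous $0/1$ soft-margin loss of \cite{Wang}. This follows from a standard comparison argument.

\begin{proposition}\label{prop:5.4}
Let (\ref{2.7}) and (\ref{5.1}) hold and let $D$ be a regular sample from $P_k$. Let $\ell$ be L.S.C. with $\min\{1,(1-t)_+\}\le\ell(t)\le\mathbf{1}\{t<1\}$. Then every minimizer of Optimization (\ref{2.1}) satisfies $\cE(f_D)\le C(\log N/N)^{1/6}$.
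\end{proposition}

\begin{proof}
By orthogonal projection, $f_D$ lies in the span of the $K(\bx_i,\cdot)$. Comparison with $0$ gives $\|f_D\|_{\cH}\le\lambda^{-1/2}$. By (\ref{2.8}), the proportion of indices with $y_if^*(\bx_i)<\epsilon$ is at most $\mathcal{R}^*+C\epsilon$. So comparison with $f^*/\epsilon$ shows that the optimal value is at most $\mathcal{R}^*+C\epsilon$. Lemma \ref{lem:3.2} with $\chi(t)=\min\{1,(1-t)_+\}$ gives $P_k(yG\le0)\le\mathbb{E}\chi(yG)\le\mathcal{R}^*+C\epsilon$. It remains to use (\ref{3.3}).
\end{proof}

Theorems \ref{thm:4.1} and \ref{thm:5.1} together give the separation stated in Section \ref{sec:1}.

\begin{corollary}\label{cor:5.5}
Let $\varepsilon>0$ be sufficiently small and $k=\lfloor c_*/(2\varepsilon)\rfloor$. For a sample of size $N$ from $P_k$, the following statements hold with probability at least $1-1/N$.

{\rm(i)} If $N_0\le N\le2^{k/5}$, then $\cE(f_D)>\varepsilon$ for all $\ell$ and $K$ satisfying Assumption \ref{ass} and all $\lambda>0$.

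{\rm(ii)} If $C\varepsilon^{-6}\log(1/\varepsilon)\le N\le2^{k/5}$, then the output of Algorithm \ref{alg} satisfies $\cE(s_D)\le\varepsilon$.
\end{corollary}

\section{Examples}\label{sec:6}

\subsection{Methods Covered by the Lower Bound}

A finite convex loss is classification calibrated exactly when it is differentiable at $0$ with a negative derivative \cite{BJM}. So Assumption \ref{ass} (i) holds for every such loss, including the hinge, squared hinge, least squares, logistic and exponential losses. It also holds for the convex indicator functions of $[1,\infty)$ and of $\{1\}$. These give the hard margin SVM and the interpolant of minimal norm.

Assumption \ref{ass} (ii) holds for the polynomial kernels $(r+\langle\bx,\bx'\rangle)^p$ with $r\ge0$ and $p\in\mathbb{N}$. It also holds for every continuous radial kernel that is positive definite in all dimensions. Examples are the Gaussian, Euclidean Mat\'ern and inverse multiquadric kernels of any width.

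The event in Theorem \ref{thm:4.1} does not depend on $\ell$, $K$ or $\lambda$. The theorem therefore applies to an SVM trained on $D$ after any form of model selection among these losses and kernels. This includes cross-validation and learning a nonnegative combination of Schoenberg kernels.

\subsection{Cases Not Covered}

A statement that allows the kernel to depend on the distribution needs some restriction on the kernel, because $f^*(\bx)f^*(\bx')$ already encodes the Bayes rule. Our restriction excludes the Mat\'ern $1$-norm kernel of \cite{MoYe}, which is not rotation invariant. We also do not treat losses that weight the two classes differently, or unbounded nonconvex losses. The guarantee for the splitting method is proved for the smoothed ramp loss only, and we do not claim that the exponent $1/6$ is optimal. Finally, the proofs use $d>N^5$. We do not know whether a lower bound that is simultaneous in the loss, the kernel and the regularization parameter holds when the dimension is much smaller than the sample size.

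\end{document}
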